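# Almost regular decision processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regular decision processes, POMDPs, Predictive state representations, Undiscounted planning

## Abstract

A regular decision process (RDP) replaces hidden state by a finite automaton that reads the observable history. Every POMDP can be approximated by an RDP once a discount factor is fixed, but the RDP may grow with the horizon. We study the *almost regular* processes: those that RDPs approximate arbitrarily well in total variation, for all policies at once and over an infinite horizon. We prove that a POMDP, or more generally a linear predictive state representation (PSR), is almost regular exactly when it has a finite certificate of a specific form. It then has $\epsilon$-approximations whose size is polynomial in $1/\epsilon$, with a polynomial that depends on the process.

For rational inputs, this gives an algorithm that halts exactly on the almost regular processes and constructs their approximations. No algorithm can also reject all other PSRs; for POMDPs we leave this question open. Consequently, a single algorithm finds near-optimal finite-state policies in every almost regular rational PSR, for $\omega$-regular and mean-payoff objectives over the observable history. The class contains the posterior-deterministic POMDPs and a larger class of hierarchical POMDPs. It excludes every process that keeps restarting and is not already an RDP, such as Jaeger's probability clock.

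## 1. Introduction

Hidden state is the usual explanation for dependence on the past. A pump is noisy today because its seal cracked at some unknown time. A second medical test is likelier to be positive because the patient has been ill all along. POMDPs model such explanations directly, at a high price: without discounting, their optimal value cannot even be approximated [1].

Regular decision processes, introduced by Brafman and De Giacomo [2], dispense with hidden state. In an RDP, the distribution of the next observation depends on the action and on the state of a deterministic finite automaton that reads the history. Solving an RDP therefore amounts to solving a finite MDP.

Brafman and De Giacomo proposed RDPs as tractable approximations of POMDPs. Their construction fixes a discount factor and memorizes all histories up to the effective horizon. They point out that this uses only finite languages, and they ask for constructions that exploit regular languages fully. Discretizing the belief space can give smaller models [3], but its guarantees also deteriorate as the horizon grows.

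We take up this challenge in the setting where truncation is of no help. We ask for one RDP that is accurate for every policy, over the whole infinite future. Equivalently, it must give nearly the right optimal value for every regular reward and every discount factor. We call a process *almost regular* if it has such approximations of every accuracy.

Enumerating candidate RDPs does not solve this problem, because by [1] the distance between a given POMDP and a given RDP cannot be approximated. Nor does the definition suggest any relation between approximations of different accuracies. Nevertheless, we prove the following for linear PSRs [4], the most general finite model in the hierarchy of [2].

- A PSR is almost regular if and only if it has a finite certificate. One certificate generates approximations of all accuracies, with a number of states polynomial in $1/\epsilon$. The polynomial depends on the PSR.
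- For rational PSRs, a certificate can be found whenever one exists. Thus, one construction succeeds on every input that is almost regular.
- Almost regularity of rational PSRs is undecidable. Hence the construction cannot be made to halt on all PSRs, and its running time has no computable bound.

Undiscounted planning is known to be approximable for posterior-deterministic POMDPs [5] and for several classes of probabilistic automata [6], through arguments specific to each class. All these models are almost regular, so one algorithm now covers them, without being told the class. We also identify a new class, the hierarchical POMDPs, that is easy to recognize from the transition graph.

The main idea is that approximation over an infinite horizon forces exact structure. If an RDP is approximately right in a region where the agent can stay forever, then it is exactly right about some subspace of predictive states. We remove this subspace and recurse. The recursion ends after at most as many levels as the PSR has dimensions.

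Section 2 provides background. Section 3 defines almost regular processes, states the main theorem, and develops the tools. Section 4 introduces certificates and proves the theorem. Section 5 treats planning and the relation to existing models, and Section 6 concludes.

## 2. Background and related work

We recall the models we use and a few standard facts, and then discuss earlier work.

### 2.1. Decision process models

Let $A$ and $O$ be finite sets of actions and observations, and let $\Sigma=A\times O$. Words over $\Sigma$ are *histories*, and $\langle\rangle$ is the empty history. All actions are always applicable. We write $1_L$ for the indicator function of a language $L$.

A *process* is a function $p:\Sigma^*\to[0,1]$ with $p(\langle\rangle)=1$ and $\sum_o p(wao)=p(w)$ for all $w$ and $a$. A *policy* $\pi$ maps histories to distributions over actions. We write $\pi(w)$ for the product of the probabilities it gives to the actions in $w$. History $w$ then has probability $\pi(w)p(w)$.

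A function on histories is *regular* if it is computed by a deterministic finite automaton with an output at each state. An *RDP* is such an automaton with a distribution $r(\cdot\mid s,a)$ over $O$ for each state $s$ and action $a$. Multiplying these probabilities along a history defines a process $r$. We write $s\cdot w$ for the state reached from $s$ on $w$, and $r_s$ for the process started at $s$. Unlike [2], we specify rewards separately from the dynamics.

A (linear) *PSR* of dimension $d$ is a process of the form
$$p(w)=bM_wm,\qquad M_{\sigma_1\cdots\sigma_n}=M_{\sigma_1}\cdots M_{\sigma_n},$$
where $b$ is a row vector, $m$ is a column vector, and the $M_\sigma$ are real $d\times d$ matrices. It is *rational* if all these entries are rational. Inputs to our algorithms are always assumed to define a process.

A POMDP is the special case in which $b$ is the initial belief, $m$ is the all-ones vector, and $M_{ao}(x,x')$ is the probability of moving from $x$ to $x'$ and observing $o$ under action $a$.

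Linear algebra reduces any PSR to minimal dimension [7]. For a minimal PSR, one can compute words $u_i,v_j$ and invertible matrices $\Phi,\Psi$ such that
$$M_w=\Phi^{-1}\big(p(u_iwv_j)\big)_{i,j}\,\Psi^{-1}\quad\text{for all }w.\tag{1}$$

### 2.2. End components

An *end component* of a finite MDP is a set of states, each with a nonempty set of allowed actions, that is closed and strongly connected under these actions. Maximal end components are disjoint. Under every policy, the state-action pairs used infinitely often almost surely form an end component [8]. We need the following standard consequence.

**Lemma 2.1.** *Let $x_N(v)$ be the maximal probability, starting at $v$, of making at least $N$ steps whose state-action pair lies in no end component. Then $\max_v x_N(v)\to0$.*

**Proof.** The sequence $\max_v x_N(v)$ is submultiplicative. If it does not tend to zero, the set $Z$ of states with $x_N=1$ for all $N$ is nonempty. Take $N$ with $x_{N-1}<1$ outside $Z$. From $Z$, an optimal policy for $x_N$ almost surely makes a step of the stated kind, and its first such step lands in $Z$. Repeating this gives infinitely many such steps, a contradiction. □

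### 2.3. Finite monoids and real algebra

Two elements of a finite monoid $\mathcal S$ are in the same $\mathcal J$-*class* if each is a factor of the other. There is a chain of ideals $\mathcal S=I_0\supset\cdots\supset I_\ell=\emptyset$ in which every $J_i=I_{i-1}\setminus I_i$ is a $\mathcal J$-class. If a $\mathcal J$-class $J$ contains a product of two of its own elements, then for each $s\in J$ there is a $z\in\mathcal S$ such that $sz$ is an idempotent in $J$ [9].

We use three facts from real algebraic geometry [10].

- The first-order theory of the reals is decidable.
- A nonempty semialgebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates.
- If $f,g\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $g=0$ implies $f=0$, then $f^e\le cg$ for some positive integers $c,e$. This is Łojasiewicz's inequality.

By a *procedure* we mean a program that stores finitely many real constants and uses exact arithmetic and comparisons. When its constants and inputs are algebraic, a procedure is an ordinary algorithm.

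### 2.4. Related work

Asking whether a PSR is *exactly* an RDP is a determinization problem for weighted automata. This problem is decidable [11], and was recently placed in PSPACE [12].

Chadha, Sistla and Viswanathan [6] study approximation for probabilistic automata, where nothing is observed until the end. They show that the existence of a regular language separating two given acceptance thresholds is not recursively enumerable. They also show that hierarchical, polynomially ambiguous and eventually weakly ergodic automata have such separators for all thresholds. Our setting adds observations, adaptive policies and signed matrices.

Fijalkow et al. [5] approximate the reachability value of posterior-deterministic POMDPs, building on work on multiple-environment MDPs [13,14]. The distinction between informative and uninformative steps in Lemma 3.7 comes from this line of work. Our use of a finite monoid to control long matrix products is in the spirit of the analysis of leaktight automata [15].

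Revealing POMDPs [16,17] are tractable for a different reason and need not be almost regular. We do not subsume those results.

## 3. Almost regular processes

We define the notion of approximation, state the main theorem, and collect the constructions from which our RDPs are assembled.

### 3.1. Approximation without a horizon

A *cut* is a finite prefix-free set of histories, all consistent with one deterministic policy. Matrices act on row vectors, and $|\cdot|$ denotes the largest absolute row sum. For a matrix-valued function $F$ on histories, let
$$\|F\|=\sup_{T\text{ a cut}}\ \sum_{w\in T}|F(w)|.$$
Every process has norm 1. We repeatedly use the following properties.

**(N1)** For every cut $T$, we have $\sum_{h\in T}\|F(h\,\cdot)\|\le\|F\|$. For every word $v$, we have $\|F(\cdot\,v)\|\le\|F\|$.

**(N2)** Let $\theta$ be prefix-free. Suppose that $E(uv)=F(u)H^u(v)$ for $u\in\theta$, and that $E$ vanishes on words with no prefix in $\theta$. Then $\|E\|\le\|F1_\theta\|\sup_u\|H^u\|$.

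**(N3)** For every policy $\pi$ and prefix-free set $\theta$, we have $\sum_{w\in\theta}\pi(w)|F(w)|\le\|F\|$. Hence, if $\pi$ and a process $r$ generate the successive histories $w_0,w_1,\ldots$, then
$$\Pr\big[\exists t:\ |F(w_t)|>\lambda\, r(w_t)\big]\le\|F\|/\lambda .$$

The first two follow by joining and splitting cuts. The third holds because a randomized policy is a mixture of deterministic ones. For its last claim, take $\theta$ to be the set of first violations.

**Definition 3.1.** The *distance* $\operatorname{dist}(p,p')$ between two processes is the supremum, over policies, of the total variation distance between the laws they induce on infinite histories. A process is *almost regular* if for every $\epsilon>0$ it is within distance $\epsilon$ of some RDP.

Deterministic policies and finite horizons suffice in this supremum, so
$$\operatorname{dist}(p,p')=\tfrac12\|p-p'\|=\sup_{T\text{ a cut}}\Big|\sum_{w\in T}\big(p(w)-p'(w)\big)\Big|.$$
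The distance also has a direct decision-theoretic meaning.

**Observation 3.2.** *The distance $\operatorname{dist}(p,p')$ is the supremum, over regular rewards $R:\Sigma^*\to[0,1]$ and discount factors $\gamma<1$, of the absolute difference between the optimal values of $(1-\gamma)\,\mathbb E\sum_t\gamma^tR(w_t)$ in $p$ and in $p'$.*

**Proof.** The normalized return lies in $[0,1]$, so the difference is at most the distance. Conversely, given a cut $T$, pay 1 at every history with a prefix in $T$. The optimal value in $p$ is $\sum_{w\in T}\gamma^{|w|}p(w)$, and similarly in $p'$. Let $\gamma\to1$. □

**Example 3.3.** A pump has a hidden seal, which is initially intact. The action *run* cracks an intact seal with probability 0.1. It then produces noise with probability 0.2 if the seal is intact, and 0.7 if it is cracked. The action *idle* does nothing.

This is not an RDP, because the conditional probability of noise takes infinitely many values. But an RDP can track the exact belief during the first $N$ runs and assume a cracked seal afterwards. Its distance from the pump is at most $0.9^N$. The $N$ runs may be arbitrarily far apart, so this RDP relies on infinite regular languages.

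If we add an action that replaces the seal, the situation changes completely. Every RDP is then at distance 1 (Observation 5.4).

**Theorem 3.4.**

1. *For every almost regular PSR $p$ there is a constant $c$ such that, for all $0<\epsilon\le1/2$, some RDP with at most $\epsilon^{-c}$ states is within distance $\epsilon$ of $p$.*
2. *There is an algorithm that, given a rational PSR, halts if and only if the PSR is almost regular. When it halts, it returns a program that maps each rational $0<\epsilon\le 1/2$ to an RDP as in part 1, with real algebraic probabilities.*
3. *There is a computable map from Turing machines to rational PSRs such that a machine halts if and only if its PSR is almost regular.*

### 3.2. Simple functions

It is convenient to approximate the matrix-valued function $M:w\mapsto M_w$ rather than $p$ itself. We therefore allow an RDP to carry an output.

**Definition 3.5.** A function is *simple* if it has the form $r(w)G(w)$, where $r$ is an RDP and $G$ is a regular matrix-valued function on the same automaton. Its *height* is $\log(2+\max|G|)$. We write $\mathcal R$ for the set of $\|\cdot\|$-limits of simple functions.

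A function is *compilable* if some procedure, given $\epsilon$, produces a simple function within $\epsilon$ of it, subject to two conditions. The number of states and the height must be polynomial in $1/\epsilon$. The distributions $r(\cdot\mid s,a)$ must come from a finite set that does not depend on $\epsilon$.

Both classes are closed under multiplication, on either side, by a fixed regular function. In particular, we may restrict a function to a regular language. Functions of finite support are simple, with $r$ uniform.

**Lemma 3.6.** *A procedure can compute the norm of a simple function. If $p$ is a process and $\|p-rG\|\le\epsilon$, then a procedure can compute an RDP $r'$ on the same automaton with $\operatorname{dist}(p,r')\le2\epsilon$.*

**Proof.** The norm is the value of an optimal stopping problem. It equals $h(s_0)$, where $s_0$ is the initial state and $h$ is the least solution of the linear inequalities
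$$h(s)\ge|G(s)|,\qquad h(s)\ge\sum_o r(o\mid s,a)\,h(s\cdot ao).$$
These inequalities let us choose distributions $r'$ with $h(s)r'(o\mid s,a)\ge r(o\mid s,a)h(s\cdot ao)$. By induction, $h(s_0)r'(w)\ge r(w)h(s_0\cdot w)$. Since $h(s_0)\le1+\epsilon$, we get $rG-r'\le\epsilon r'$. On every cut, therefore,
$$\sum(p-r')_+\le\sum|p-rG|+\epsilon\sum r'\le2\epsilon. \qquad\square$$

In particular, if $F$ is compilable, a procedure can confirm a true strict inequality $\|F\|<1/2$ by computing better and better approximations.

**Lemma 3.7.** *Both $\mathcal R$ and the compilable functions are closed under addition.*

**Proof.** The idea is to follow two hypotheses until they have disagreed many times, and then keep the likelier one. The error estimate is Kakutani's product argument [18].

It suffices to approximate $rG+r'G'$, with both terms on a common automaton. Call a step *informative* if $r(\cdot\mid s,a)\ne r'(\cdot\mid s,a)$. Let $\Delta>0$ be a lower bound on the total variation distance between these two distributions at informative steps, and put $\beta=1-\Delta^2/2$. At such a step,
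$$\sum_o\sqrt{r(o\mid s,a)\,r'(o\mid s,a)}\le\beta .$$
At other steps the sum is 1. Let $\theta$ consist of the histories that end with their $N$-th informative step. For every cut $T$,
$$\sum_{u\in T\cap\theta}\min\{r(u),r'(u)\}\le\sum_{u\in T\cap\theta}\sqrt{r(u)r'(u)}\le\beta^N .$$
After $u\in\theta$, discard the summand whose RDP gives $u$ the smaller probability. By (N2), the error is at most $\beta^N\max(|G|,|G'|)$.

The resulting function is simple. Its RDP $\bar r$ uses the average of the two distributions until $\theta$ is reached, and follows the retained summand afterwards. Up to $\theta$, the ratios $r/\bar r$ and $r'/\bar r$ are at most $2^N$. They are determined by counting, for each pair of distinct distributions and each observation, how often that combination has occurred.

For compilable summands, $\beta$ and the number of counters do not depend on $\epsilon$. Hence $N$, the number of states and the height remain polynomial. □

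Next we concatenate functions. Suppose that for each index $i$ in a finite set we are given:

- two functions $F_i,H_i$ whose values are $d\times d$ matrices;
- a regular prefix-free language $\theta_i$;
- a regular map that assigns a next index $i'$ to each $u\in\theta_i$.

The *chain* of length $k$ is defined by $C^0_i=H_i$ and
$$C^k_i(w)=\begin{cases}F_i(u)\,C^{k-1}_{i'}(v)&\text{if }w=uv\text{ with }u\in\theta_i,\\ F_i(w)&\text{if }w\text{ has no prefix in }\theta_i.\end{cases}$$

**Lemma 3.8.** *If all $F_i,H_i$ are in $\mathcal R$, then so is every chain. If they are compilable, then so is every chain, by one procedure for all $k$. Its bounds are polynomial in $2^k/\epsilon$, and its set of distributions does not depend on $k$.*

**Proof.** Replace each piece by a simple $\eta$-approximation, with $\eta\le1$, and run these one after another. The automaton stores the number of completed pieces, the state of the current piece, and the product $Z$ of the outputs of the completed pieces. After each multiplication, it rounds the entries of $Z$ to multiples of $\eta2^e/d$, where $e\ge0$ is least with $|Z|\le2^e$. This changes $Z$ by at most $\eta(1+|Z|)$.

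Let $K\ge1$ bound the norms of the pieces and of their approximations. Let $e_j$ be the norm of the error on histories that consist of exactly $j$ completed pieces. By (N2),
$$e_{j+1}\le Ke_j+K^j\eta+\eta\big(1+K(K^j+e_j)\big).$$
Hence $e_j\le3\eta(4K)^j$, and the total error is at most $\eta(4K)^{k+2}$. Take $\eta=\epsilon(4K)^{-k-2}$.

For each exponent $e$ there are $O(d/\eta)^{d^2}$ possible values of $Z$. The exponent is at most a constant times $k$ times the largest height of a piece. Both quantities are polynomial in $2^k/\epsilon$. □

**Lemma 3.9.** *For a minimal PSR, $\|M\|$ is finite, and a procedure can compute an upper bound on it. If the PSR is almost regular, then $M\in\mathcal R$.*

**Proof.** By (N1), each function $p(u_i\cdot v_j)$ in (1) has norm at most 1, which gives the bound. This function is also within $\|p-r\|$ of $r(u_i\cdot v_j)$, which is simple when $r$ is an RDP. Now apply Lemma 3.7 to (1). □

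### 3.3. Tame matrices

Some hidden quantities change forever but are read only rarely. Suppose the pump has a hidden temperature bit that does not affect the noise. With probability $1/2$, each run sets the bit and each idle step clears it. A final inspection reveals it. The belief about this bit takes infinitely many values, yet the last $k$ actions determine it up to $2^{-k}$. We now isolate this property.

**Definition 3.10.** A family $(W_\sigma)_{\sigma\in\Sigma}$ of real $D\times D$ matrices is *tame* if for every $\epsilon>0$ there is a regular function $g$ with $|W_w-g(w)|\le\epsilon$ for all $w$.

Let $\wedge^jU$ denote the matrix of $j\times j$ minors of $U$, taken to be zero if $j>D$. This operation is multiplicative, and $\wedge^{\rho+1}U=0$ exactly when $U$ has rank at most $\rho$. The next lemma gives conditions under which a product is nearly determined by its two ends.

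**Lemma 3.11.** *Given integers $C,D$ and $0\le\rho\le D$, one can compute positive integers $c,e$ with the following property. Let $U_j,V_j,U'_j$, for $j=1,2$, and $Z$ be $D\times D$ matrices of norm at most $C$. Put $T_j=U_jV_jU'_j$, and suppose that the fixed space of each $T_jZ$ has dimension at least $\rho$. Then*
$$|T_1-T_2|^e\le c\,\big(|U_1-U_2|+|U'_1-U'_2|+|{\wedge^{\rho+1}}U_1|+|{\wedge^{\rho+1}}U'_1|\big).$$

**Proof.** The admissible tuples form a compact semialgebraic set. Suppose the right-hand side vanishes. Then $U_1=U_2=U$ and $U'_1=U'_2=U'$ have rank at most $\rho$. Each $T_jZ$ has rank at most $\rho$ and fixes a space of dimension $\rho$, so it is a projection of rank $\rho$.

By comparing ranks, its kernel is that of $U$ and its image is that of $U'Z$. Hence $T_1Z=T_2Z$. Moreover, $U'$ and $U'Z$ both have rank $\rho$, so $Z$ is injective on the image of $U'$. Thus $T_1=T_2$.

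Łojasiewicz's inequality now provides $c$ and $e$. They can be found by search, since for fixed $c,e$ the claim is a first-order sentence. □

**Theorem 3.12.** *There is a procedure that, given $(W_\sigma)$, halts if and only if the family is tame. When it halts, it yields functions $g$ as in Definition 3.10 whose automata have size polynomial in $1/\epsilon$.*

**Proof.** The procedure tries, in parallel, all choices of the following data:

- a morphism $\tau$ from $\Sigma^*$ onto a finite monoid $\mathcal S$;
- a chain of ideals $I_0\supset\cdots\supset I_\ell$ as in Section 2.3;
- integers $\rho_1,\ldots,\rho_\ell\in[0,D]$ and an integer $C$.

Let $K_i$ consist of the empty word and all $w$ with $\tau(w)\notin I_i$. These languages are closed under taking factors, $K_0=\{\langle\rangle\}$, and $K_\ell=\Sigma^*$. We approximate $W$ on $K_1,K_2,\ldots$ in turn, performing three tests at each stage.

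*Stage $i$.* Assume that approximations of polynomial size are available on $K_{i-1}$. A *block* is a word outside $K_{i-1}$ whose proper prefixes all lie in $K_{i-1}$. Multiplying by the last letter gives approximations on blocks. It also gives a known bound $B\ge1$ for $|W_w|$ on blocks and on $K_{i-1}$.

Each word of $K_i$ factors uniquely into blocks followed by a word of $K_{i-1}$. Any nonempty product of consecutive blocks in this factorization has its image in $J_i$. The first two tests are:

(a) If $\tau(w)$ is an idempotent in $J_i$, then the fixed space of $W_w$ has dimension at least $\rho_i$.

(b) The supremum of $|{\wedge^{\rho_i+1}}W_w|$ over blocks $w$ with $\tau(w)\in J_i$ is below $1/2$.

Test (a) asks that certain minors of $W_w-I$ vanish. These minors are linear functions of $(1\oplus W_w)^{\otimes D}$. The span of these tensors over each set $\tau^{-1}(s)$ can be computed by saturation, so (a) is decidable. If (b) is true, the available approximations confirm it.

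Now group the blocks into *chunks* of $k$ blocks. Write $w=c_1\cdots c_nt$, where the $c_j$ are chunks and $t$ contains fewer than $k$ complete blocks. We build an automaton whose state determines $\tau(w)$, $\tau(c_1\cdots c_n)$, $\min(n,2)$, and $\eta$-approximations of $W_{c_1}$, $W_{c_n}$ and $W_t$. It runs the automaton of the previous stage on the unfinished block, and rounds the running product after each block. Magnitudes and errors grow by a factor of at most $(B+2)^{O(k)}$ within a chunk. Its size is therefore polynomial in $2^k/\eta$.

Consider two words of $K_i$ that reach the same state. If $n\le1$, their matrices differ by $O(B^k\eta)$. If $n\ge2$, write each word as $c_1vc_nt$. The two prefixes $c_1vc_n$ have the same image $s\in J_i$, which is a product of two elements of $J_i$. So there is a word $z$, of length less than $|\mathcal S|$, for which $s\tau(z)$ is an idempotent in $J_i$.

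Suppose that the matrices of $z$ and of all proper factors of the two words have norm at most $C$. By (a), Lemma 3.11 applies with $U=W_{c_1}$, $V=W_v$, $U'=W_{c_n}$ and $Z=W_z$. By (b), the matrices of the two words differ by at most
$$C\big(c\,(4\eta+2^{1-k})\big)^{1/e}+2C^3\eta .$$
With $k=O(\log(1/\epsilon))$ and $\eta$ polynomially small in $\epsilon$, the difference is at most $\epsilon$ in both cases.

The third test justifies the assumption on norms:

(c) We have $|W_z|\le C$ for all $z$ of length less than $|\mathcal S|$. In the automaton built for $\epsilon=1$, each state reached by $K_i$ is reached by a shortest word whose matrix has norm at most $C-1$.

If (c) holds, then $|W_w|\le C$ on all of $K_i$, by induction on the length of $w$. Indeed, compare $w$ with the shortest word for its state. All proper factors of both words are shorter than $w$, so the two matrices differ by at most 1.

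Thus, for any $\epsilon$, we may label each state with the matrix of a word that reaches it. This completes stage $i$. If all tests succeed at all stages, the family is tame and we have the required automata.

*A tame family passes the tests.* A tame family is bounded, so we can choose $C\ge1+\sup_w|W_w|$, which ensures (c). For small $\epsilon_0>0$, let $\tau$ be the transition morphism of an automaton that approximates $W$ within $\epsilon_0/2$. Words with the same image then have matrices within $\epsilon_0$ of each other.

If $J_i$ has no idempotent, take $\rho_i=D$, and (a) and (b) are trivial. Otherwise, among the words mapped to an idempotent of $J_i$, choose $y$ so that the fixed space of $W_y$ has the least dimension. Let $\rho_i$ be this dimension, so that (a) holds.

All positive powers of $W_y$ are within $\epsilon_0$ of $W_y$. Their Cesàro means converge to a projection $E$ of rank $\rho_i$, and so $|W_y-E|\le\epsilon_0$. A block with image in $J_i$ has the same image as some word $xyx'$. Its matrix is therefore within $(1+C^2)\epsilon_0$ of $W_xEW_{x'}$, which has rank at most $\rho_i$. This gives (b) once $\epsilon_0$ is small enough in terms of $C$ and $D$. □

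## 4. Certificates

We now describe the structure of almost regular PSRs and prove Theorem 3.4. Until Section 4.5, we fix a minimal PSR of dimension $d$.

### 4.1. Frames, registers and rounds

A *graph* $\Gamma$ is a finite set of vertices with a partial deterministic transition function $(q,\sigma)\mapsto q\cdot\sigma$. Let $L_q$ be the set of words that can be read from $q$. A family $X=(X_q)$ of subspaces of $\mathbb R^d$ is *invariant* if $X_qM_\sigma\subseteq X_{q\cdot\sigma}$ whenever $q\cdot\sigma$ is defined.

We call such a pair $(\Gamma,X)$ a *frame*. Its *defect* is $\max_q(d-\dim X_q)$. Let $\Pi_q$ be the orthogonal projection onto $X_q$, and let $P_q=I-\Pi_q$. We say that $X$ is *compilable* if every function $\Pi_qM1_{L_q}$ is compilable.

Intuitively, $\Gamma$ restricts the histories under consideration, and $X$ is the part of the predictive state that we already know how to handle. The *root frame* has one vertex, all transitions, and $X=0$.

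Given a graph $\Gamma$ and an RDP $r$, form the MDP $\Gamma\times r$ on pairs $(q,s)$. Action $a$ leads with probability $r(o\mid s,a)$ to $(q\cdot ao,\,s\cdot ao)$, or to a sink if $q\cdot ao$ is undefined. A *component* is a maximal end component other than the sink. Its *edges* are the steps with an allowed action and an observation of positive probability. Every step that is not an edge of a component is *external*. We put $X_{(q,s)}=X_q$.

For a path $x$ that starts at $(q,s)$ and follows the edges of a component, write $W_x=M_x/r_s(x)$. These normalized matrices multiply along paths.

**Definition 4.1.** A *register* on a component $\mathcal E$ is a family of subspaces $(Y_u)_{u\in\mathcal E}$, invariant along the edges of $\mathcal E$, with two properties.

- **(R1)** If $a$ is allowed at $u=(q,s)$ and $r(o\mid s,a)=0$, then $Y_uM_{ao}=0$.
- **(R2)** The maps $y\mapsto yW_\sigma$ along the edges form a tame family on $\bigoplus_uY_u$. Here a letter acts as zero on $Y_u$ if it labels no edge at $u$.

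In words, inside $\mathcal E$ and on the subspaces $Y_u$, the PSR is exactly the RDP times a tame function.

Let $\mathcal E^\dagger$ be the graph of $\mathcal E$ with one extra vertex $\dagger$, which has no outgoing transitions. Every external step from $\mathcal E$ that is defined in $\Gamma$ leads to $\dagger$. A register $Y$ gives a new frame $(\mathcal E^\dagger,X+Y)$, in which the subspace at $\dagger$ is $\mathbb R^d$.

**Definition 4.2.** A *round* at a vertex $q$ of $\Gamma$ consists of an RDP $r$, an integer $N\ge1$, a set of components of $\Gamma\times r$ called *live*, and a register on each live component. Its *stopping set* $\theta_q$ consists of the prefix-minimal words $w\in L_q$ that, read from $(q,s_0)$, satisfy one of the following:

1. $r(w)=0$;
2. $w$ ends in a component that is not live;
3. $w$ contains $N$ external steps.

The stopping set is regular and prefix-free.

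**Definition 4.3.** *Certificates* are defined inductively. A frame of defect zero has the empty certificate. A certificate for any other frame consists of a round at each vertex $q$, together with a certificate for $(\mathcal E^\dagger,X+Y)$ for each live component $\mathcal E$ and its register $Y$. For every $q$, it must satisfy
$$\|B_q\|<\tfrac12,\qquad\text{where } B_q(w)=M_wP_{q\cdot w}\,1_{\theta_q}(w).\tag{2}$$

Condition (2) says that, under every policy, a completed round at least halves the part of the state that lies outside $X$. We will prove the following characterization.

**Theorem 4.4.** *A minimal PSR is almost regular if and only if its root frame has a certificate.*

### 4.2. From certificates to RDPs

**Lemma 4.5.** *If $(\Gamma,X)$ has a certificate and $X$ is compilable, then $M1_{L_q}$ is compilable for every vertex $q$.*

**Proof.** We use induction on the certificate. The case of defect zero is immediate. Otherwise we compile, in turn, a stay in a live component, a single round, and a sequence of rounds.

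*A live component.* Let $\mathcal E$ be live, with register $Y$. The family $X$ is compilable on $\mathcal E^\dagger$, by restriction to a regular language.

To compile $Y$, use the RDP $\tilde r$ that follows $r$ on the allowed actions of $\mathcal E$ and is uniform otherwise. Let $y\in Y_u$, and let $x$ be a path in $\mathcal E$ from $u$. Then $yM_x=\tilde r(x)\,yW_x$. Suppose $x\sigma$ leads to $\dagger$. If the action of $\sigma$ is allowed, then $yM_{x\sigma}=0$ by (R1). If it is not allowed, then
$$yM_{x\sigma}=\tilde r(x\sigma)\,|O|\;yW_xM_\sigma .$$
By (R2) and Theorem 3.12, the factors that multiply $\tilde r$ have uniform regular approximations of polynomial size. Since $\|\tilde r\|=1$, the family $Y$ is compilable.

By Lemma 3.7, $X+Y$ is compilable. By the induction hypothesis, so is the restriction of $M$ to the words readable from any given vertex of $\mathcal E^\dagger$.

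*One round.* Let $\bar\theta_q$ be the set of words in $L_q$ with no proper prefix in $\theta_q$. Such a word has at most $N$ external steps, and all its other steps are edges of live components.

Form a chain of length $N$ whose indices are the pairs in $\Gamma\times r$. At a pair in a live component $\mathcal E$, the piece is $M$ restricted to $\mathcal E^\dagger$, and it ends upon reaching $\dagger$. At any other pair, the piece is $M$ on words of length at most one, and it ends after one step. The next index is the pair reached, and the same functions serve as the final pieces. This chain agrees with $M$ on $\bar\theta_q$. By Lemma 3.8, $M1_{\bar\theta_q}$ is compilable.

*Many rounds.* Let $C^k_q$ be the chain with pieces $F_q=M1_{\bar\theta_q}$ and $H_q=\Pi_qM1_{L_q}$, stopping sets $\theta_q$, and next index $q\cdot u$. It differs from $M1_{L_q}$ only on words $u_1\cdots u_kv\in L_q$ that begin with $k$ completed rounds.

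Let $q_j=q\cdot u_1\cdots u_j$. Invariance gives $M_uP_{q'\cdot u}=P_{q'}M_uP_{q'\cdot u}$ for every vertex $q'$ and every $u\in L_{q'}$. The difference on such a word is therefore
$$M_{u_1\cdots u_k}P_{q_k}M_v=B_{q_0}(u_1)\cdots B_{q_{k-1}}(u_k)\,M_v .$$
By (2) and (N2), we get $\|M1_{L_q}-C^k_q\|\le2^{-k}\|M\|$. Choose $k=O(\log(1/\epsilon))$ using Lemma 3.9, and apply Lemma 3.8. □

### 4.3. From approximations to certificates

The converse requires extracting exact objects, the registers, from approximate ones.

Fix a frame $(\Gamma,X)$, an RDP $r$, a component $\mathcal E$, and a vertex $v=(q,s)$ of $\mathcal E$. The *walk* starts at $v$, chooses uniformly among the allowed actions, and draws observations from $r$. Let $w_t$ be its history at time $t$. It returns to $v$ infinitely often, almost surely. For a row vector $y$, let $\Omega(y)$ be the closure of
$$\{yW_x:\ x\text{ a path in }\mathcal E\text{ from }v\text{ to }v\}.$$

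The first lemma turns a bound that holds with positive probability into a bound that holds on every path.

**Lemma 4.6.** *Let $g$ be a regular function. Suppose that, with positive probability, $|yW_{w_t}-g(w_t)|\le\lambda$ for all sufficiently large $t$. Then there are $y^*\in\Omega(y)$ and a loop $h$ at $v$ such that $|y^*W_x-g(hx)|\le\lambda$ for every path $x$ in $\mathcal E$ from $v$.*

**Proof.** For some $t_0$, the event $\mathcal A$ that the bound holds for all $t\ge t_0$ has positive probability. By Lévy's zero-one law, there is a trajectory in $\mathcal A$ that returns to $v$ infinitely often and along which $\Pr[\mathcal A\mid w_t]\to1$.

The vectors $yW_{w_t}$ are bounded along this trajectory. Choose a subsequence of return times on which they converge to some $y^*$, and on which the automaton of $g$ is in one fixed state. Let $h$ be the history at one of these times.

Fix a path $x$ from $v$. After each return, the walk follows $x$ with the same positive probability. Once $1-\Pr[\mathcal A\mid w_t]$ is smaller than this probability, the bound must hold at $w_tx$. Now pass to the limit. □

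The next lemma is the heart of the proof. Write $G_s(x)=G(s\cdot x)$.

**Lemma 4.7.** *Suppose $M\in\mathcal R$. Let $rG$ be a simple function with $d\times d$ values, and let $Z$ be a $d\times d$ matrix such that*
$$|G(s)P_q|>|P_q|\cdot\|ZM-r_sG_s\| .$$
*Then $\mathcal E$ has a register $Y$ with $Y_u\not\subseteq X_u$ at every vertex $u$.*

**Proof.** We first find a bounded orbit that stays away from $X$, and take a minimal invariant family inside its span. Minimality then lets us transfer arbitrarily good approximations to the whole family.

*A bounded orbit.* Choose a row at which $|G(s)P_q|$ is attained. Let $y$ and $g$ be the corresponding rows of $Z$ and $G_s$. Choose $\lambda>\|ZM-r_sG_s\|$ with $\lambda|P_q|<|G(s)P_q|$. By (N3), with positive probability $|yW_{w_t}-g(w_t)|\le\lambda$ for all $t$.

Apply Lemma 4.6. Since a loop at $v$ returns to $s$, we obtain $y^*$ with $|y^*W_x-g(x)|\le\lambda$ on all paths from $v$. In particular, every $z\in\Omega(y^*)$ is within $\lambda$ of $g(\langle\rangle)$, so $zP_q\ne0$. Thus $\Omega(y^*)$ is compact and disjoint from $X_q$.

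*A minimal family.* For $z\in\Omega(y^*)$, let $Y(z)_u$ be the span of the vectors $zW_x$ over all paths $x$ from $v$ to $u$. This family is invariant. If $z'\in\Omega(z)$, then $z'\in\Omega(y^*)$ and $Y(z')\subseteq Y(z)$.

Choose $z$ to minimize $\sum_u\dim Y(z)_u$, and put $Y=Y(z)$. Then $Y(z')=Y$ for all $z'\in\Omega(z)$. Also, $Y_u\not\subseteq X_u$ for every $u$. Otherwise, by invariance of $X$, a loop through $u$ would carry $z$ into $X_q$.

For each $z'\in\Omega(z)$, finitely many paths give bases $\{z'W_x\}$ of all the spaces $Y_u$. The same paths give bases, with bounded coordinate maps, on a neighborhood of $z'$ in $\Omega(z)$. By compactness, there are a finite set of paths $\mathcal P$ and a constant $\kappa$ with the following property. For every $z'\in\Omega(z)$, every vertex $u$, and every $y'\in Y_u$ of norm 1,
$$y'=\sum_{x\in\mathcal P,\ x\text{ ends at }u}c_x\,z'W_x\qquad\text{for some coefficients with }\sum_x|c_x|\le\kappa .\tag{3}$$

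*Property (R2).* Fix $\delta>0$. Since $zM\in\mathcal R$, there is a simple function $r'g'$ with $\|zM-r'g'\|<\delta$. Put $\ell_t=r'(w_t)/r_s(w_t)$. By (N3), with positive probability
$$|zW_{w_t}-\ell_t\,g'(w_t)|\le\delta\quad\text{for all }t .$$
Under the walk, $\ell_t$ is a nonnegative supermartingale, so it converges almost surely to a finite limit. The function $g'$ is bounded. Cover the possible limits by countably many short intervals. For the midpoint $\ell$ of one of them, with positive probability, $|zW_{w_t}-\ell g'(w_t)|\le2\delta$ for all large $t$.

By Lemma 4.6, there is $z'\in\Omega(z)$ such that $x\mapsto z'W_x$ is within $2\delta$ of a regular function on all paths from $v$. By (3), for every unit vector $y'\in Y_u$, the function $x\mapsto y'W_x$ is within $2\kappa\delta$ of a regular function on all paths from $u$. Since $\kappa$ does not depend on $\delta$, this proves (R2).

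*Property (R1).* Suppose that $\sigma=ao$ violates (R1) at $u$. By (3), there is $c>0$ such that, for every loop $w$ at $v$, some $x\in\mathcal P$ ending at $u$ satisfies $|zW_wW_xM_\sigma|\ge c$. Let $\pi$ be the policy of the walk. Then, for some $c'>0$,
$$\sum_{x}\sum_{w}\pi(wx\sigma)\,|zM_{wx\sigma}|\ \ge\ c'\sum_w\pi(w)\,r_s(w).$$
Here $w$ ranges over the loops at $v$, and $x$ over the paths in $\mathcal P$ that end at $u$.

The sum on the right is the expected number of visits to $v$, which is infinite. For each fixed $x$, the words $wx\sigma$ form a prefix-free set, because each leaves $\mathcal E$ exactly at its last letter. By (N3), the left side is at most $|\mathcal P|\cdot\|zM\|$, which is finite. This contradiction proves (R1). □

**Lemma 4.8.** *If $M\in\mathcal R$, then every frame has a certificate.*

**Proof.** We use induction on the defect, the case of defect zero being trivial. Let $\mu=\max_q|P_q|$ and take $0<\epsilon<1/(6\mu)$. Choose a simple function $Q=rG$ with $\|M-Q\|\le\epsilon$. We use this $r$ in the round at every vertex.

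Declare a component live if it has a register $Y$ with $Y_u\not\subseteq X_u$ at all its vertices, and equip it with such a register. The frame $(\mathcal E^\dagger,X+Y)$ then has smaller defect, so it has a certificate. By Lemma 2.1, choose $N$ so that $\max|G|$ times the maximal probability of $N$ external steps is at most $\epsilon$.

It remains to verify (2). For a cut $T\subseteq\theta_q$,
$$\sum_{w\in T}|M_wP_{q\cdot w}|\le\mu\epsilon+\sum_{w\in T}r(w)\,|G(w)P_{q\cdot w}| .$$
In the last sum, words with $r(w)=0$ contribute nothing. Words with $N$ external steps contribute at most $\mu\epsilon$.

Each remaining word $w$ has $r(w)>0$ and ends in a component that is not live. There the hypothesis of Lemma 4.7 must fail for $Z=M_w/r(w)$, so
$$r(w)\,|G(w)P_{q\cdot w}|\le\mu\,\|(M-Q)(w\,\cdot)\| .$$
By (N1), these words also contribute at most $\mu\epsilon$ in total. Hence $\|B_q\|\le3\mu\epsilon<1/2$. □

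**Proof of Theorem 4.4 and of Theorem 3.4(1).** If $p$ is almost regular, then the root frame has a certificate, by Lemmas 3.9 and 4.8.

Conversely, suppose the root frame has a certificate. The family $X=0$ is compilable, so Lemma 4.5 shows that $M$ is compilable, and hence so is $p=bMm$. Lemma 3.6 converts its approximations into RDPs with polynomially many states. □

### 4.4. Finding a certificate

**Proof of Theorem 3.4(2).** First minimize the input. A *candidate* is a finite tree of data with the shape of a certificate. Besides discrete data, it contains finitely many real numbers: the probabilities of its RDPs, and bases for its proposed registers.

There is a procedure that halts on a candidate exactly when it is a certificate. It follows the recursion of Lemma 4.5, performing each check before the checked property is used.

- The validity of the distributions, the components, invariance, (R1), and zero defect at the leaves require only finitely many arithmetic tests.
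- Property (R2) is confirmed by Theorem 3.12.
- Once the certificates of the live components have been confirmed, $M1_{\bar\theta_q}$ is compilable. This does not use (2) for the current frame. Hence $B_q$ is compilable, and (2) is confirmed by Lemma 3.6.

Suppose that a certificate exists. The halting run of the procedure on it makes finitely many sign tests on rational functions, with rational coefficients, of the candidate's real numbers. The tuples that give the same outcomes form a nonempty semialgebraic set defined over $\mathbb Q$. This set contains an algebraic tuple. The procedure also halts on that tuple, so there is a certificate with algebraic numbers.

The algorithm runs the procedure in parallel on all candidates with algebraic numbers. By Theorem 4.4, it halts exactly on the almost regular inputs. It returns the construction of Lemmas 4.5 and 3.6 for the certificate it has found. □

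### 4.5. Undecidability

An instance of the infinite Post correspondence problem is a finite list of pairs $(g_i,h_i)$ of nonempty words over $\{1,2\}$. A *solution* is an infinite sequence of indices with $g_{i_1}g_{i_2}\cdots=h_{i_1}h_{i_2}\cdots$. The existence of a solution is $\Pi^0_1$-complete [19]. We encode an instance by a squared difference, as in the classical work on isolated thresholds [20].

**Proof of Theorem 3.4(3).** We build a PSR that is almost regular exactly when the instance has no solution. For a finite or infinite index sequence $w$, let $x(w)$ and $y(w)$ be the two concatenations, read as base-4 fractions. Put
$$\delta(w)=\tfrac14\big((x(w)-y(w))^2+2^{-|w|}\big).$$
This function is continuous on the compact space of finite and infinite sequences, and it vanishes exactly at the solutions. Its values on two sequences with the same first $k$ indices differ by at most $2^{-k}$.

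The actions are the indices and one further action, *test*. The observations are *ok* and *fail*. An index yields *ok*. A test yields *fail* with probability $\delta(w)$, where $w$ lists the indices chosen since the previous test, or since the start. After a failure, every observation is *fail*.

This process is a rational PSR. The quantities $1$, $x(w)$, $y(w)$ and $2^{-|w|}$, together with the place values of the last digits of $x(w)$ and $y(w)$, are updated linearly by each index. So are their pairwise products, and $\delta$ is a linear function of these products. A successful test maps the state to $1-\delta$ times the initial state. One more coordinate represents failure.

Suppose there is no solution. Then $\delta\ge\delta_0$ for some $\delta_0>0$. Consider the RDP that evaluates $\delta$ on only the first $k$ indices since the last test. We can couple the two processes so that they separate with probability at most $2^{-k}$ at each test. Under any policy, the expected number of tests until failure is at most $1/\delta_0$. The distance is thus at most $2^{-k}/\delta_0$, and the PSR is almost regular.

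Now suppose there is a solution. Let $r$ be any RDP, with $n$ states and least positive probability $c$. Choose $j$ with $(1-c)^j<1/4$. Choose a finite prefix $w$ of the solution with $(1-\delta(w))^{n(j+1)}>3/4$, and consider the policy that repeats $w$ followed by *test* forever.

Along the history without failures, the states of $r$ after the tests are eventually periodic, with preperiod plus period at most $n$. There are two cases.

- If failure is impossible on the cycle, consider the event that a first failure occurs after the $n$-th test. It has probability 0 under $r$ and more than $3/4$ under the PSR.
- Otherwise, consider the event of surviving $n(j+1)$ tests. It has probability less than $1/4$ under $r$ and more than $3/4$ under the PSR.

In both cases, the distance is at least $1/2$. □

## 5. Relations to existing models

We first state what Theorem 3.4 gives for planning. We then show that several familiar models are almost regular, and that others are not.

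**Corollary 5.1.** *There is an algorithm with the following behavior. Its input is an almost regular rational PSR, a rational $\epsilon>0$, and an objective. The objective is either the probability of an $\omega$-regular set of infinite histories, or the expected limit-inferior average of a regular reward with rational values in $[0,1]$. The algorithm returns the optimal value within $\epsilon$, together with an $\epsilon$-optimal regular policy.*

**Proof.** Compute an RDP within distance $\epsilon/2$. The values of each policy in the two models differ by at most $\epsilon/2$. The product of the RDP with a deterministic automaton for the objective is a finite MDP with algebraic probabilities. Its optimal value and an optimal finite-state policy are computable [21,22]. □

Theorem 3.4 assumes nothing about the form of the model. Still, it is useful to have a sufficient condition that is easy to check. The *transition graph* of a POMDP has an edge from $x$ to $x'$ if $M_\sigma(x,x')>0$ for some $\sigma$.

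**Definition 5.2.** A POMDP is *hierarchical* if, for each state $x$ and letter $\sigma$, at most one state $x'$ in the strongly connected component of $x$ has $M_\sigma(x,x')>0$.

The name comes from hierarchical probabilistic automata [6], which are the case without observations. Posterior-deterministic POMDPs [5] allow at most one successor overall, so they are hierarchical. They in turn include POMDP-lite [23] and multiple-environment MDPs with a prior. The pump of Example 3.3 is hierarchical but not posterior-deterministic.

**Theorem 5.3.** *Every hierarchical POMDP is almost regular.*

**Proof.** Here $M$ denotes the POMDP's own matrices, and $e_x$ is the unit vector of state $x$. We show that $e_xM\in\mathcal R$ for every $x$, by induction from the bottom components of the transition graph upwards. Lemmas 3.7 and 3.6 then give the theorem.

Let $K$ be the component of $x$, and let $F(w)$ be $e_xM_w$ with the coordinates outside $K$ set to zero. This vector is supported on at most one state, which is a regular function of $w$. Call a step *risky* if its action leaves $K$ with positive probability from that state. Let $\alpha>0$ be a lower bound on these positive probabilities.

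Let $r$ be the RDP that conditions each step on staying in $K$, with an arbitrary distribution where staying is impossible. Then $|F(w)|$ is $r(w)$ times the product of the staying probabilities of the risky steps. So $F$ is simple on histories with fewer than $k$ risky steps, and the remainder has norm at most $(1-\alpha)^k$. Hence $F\in\mathcal R$.

If $\sigma$ is the $j$-th risky step of $u\sigma$, let $E_j(u\sigma)$ be the part of $F(u)M_\sigma$ outside $K$. Let $E_j$ be zero elsewhere. This function is simple, using the uniform distribution for the last step, and its norm is at most $(1-\alpha)^{j-1}$. Splitting hidden paths at the step where they leave $K$ gives
$$e_xM_w=F(w)+\sum_{j\ge1}\ \sum_{w=uv}E_j(u)M_v .$$
For each $j$, the inner sum is in $\mathcal R$, by the induction hypothesis and Lemma 3.8. By (N2), the series converges in norm. Hence $e_xM\in\mathcal R$. □

Reaching a set of hidden states can be made an observable objective by merging them into one observable absorbing state. This preserves the optimal value [5], and it keeps a POMDP hierarchical. Corollary 5.1 therefore extends the computability theorem of [5] to all rational hierarchical POMDPs.

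A probabilistic automaton can be viewed as a POMDP whose only informative action ends the run and reveals acceptance. If it has regular separators for all thresholds, then its acceptance probability is a uniform limit of regular functions, and this POMDP is almost regular. Thus the three classes of [6] are covered as well.

In the other direction, the usual singularity argument shows that a process that keeps restarting cannot be approximated at all, unless it is represented exactly.

**Observation 5.4.** *Suppose that a letter $\sigma$ restarts the process $p$, in the sense that $p(w\sigma v)=p(w\sigma)p(v)$ for all $w,v$. Suppose also that, under the uniformly random policy, $\sigma$ almost surely occurs infinitely often. Then either $p$ is an RDP, or it is at distance 1 from every RDP.*

**Proof.** Suppose $p$ is not an RDP, and let $r$ be one. For every state $s$ there is a word $v_s$ with $p(v_s)>0$ and $r_s(v_s)\ne p(v_s)$.

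Under $p$ and the uniform policy, the nonnegative supermartingale $r(w_t)/p(w_t)$ converges. After each restart, the word $v_s$ for the current state of $r$ follows with probability bounded away from zero. So, almost surely, the ratio is multiplied infinitely often by one of finitely many factors different from 1. Its limit must be zero, and the two laws are mutually singular. □

Jaeger's probability clock [24] is such a process. One of its two symbols restarts it. From a restart, the probability of $n$ consecutive occurrences of the other symbol has the form $2^{-n}(\alpha+\beta\cos(n\varphi+\psi))$, where $\alpha>|\beta|>0$ and $\varphi$ is an irrational multiple of $\pi$. Its one-step predictions take infinitely many values, so it is not an RDP.

Brafman and De Giacomo [2] conjecture that the clock can be approximated by an RDP, without fixing the sense of approximation. For a fixed discount factor this holds by truncation. In the sense of Definition 3.1, it fails.

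## 6. Conclusion

We characterized the POMDPs and PSRs whose hidden state can be replaced, with arbitrarily small error, by a regular function of the history, for all policies and all horizons at once. Whenever this is possible, a finite certificate explains why, and the automata need only be polynomially large in the inverse accuracy. For rational models, one algorithm constructs them.

Three questions remain open. First, our undecidability proof uses signed matrices, and we do not know whether almost regularity is decidable for POMDPs. Second, the algorithm searches blindly, so its practical use would require more direct ways of finding registers. Third, approximation for all tasks is a demanding requirement, as Observation 5.4 shows. A comparable theorem for approximations tailored to one objective might also cover revealing POMDPs and other recurrent models.
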